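# Optimal Orders of Convergence for Unregularized Sparse Parabolic Control with Rough Targets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider box-constrained sparse control of the heat equation without a Tikhonov term. On a sufficiently large ball of continuous targets, the best deterministic method using $n$ adaptive linear measurements of the target has a worst-case $L^2$ state error of exact order $n^{-1/(d+2)}$. The usual finite element scheme attains this order, its worst-case error being of exact order $h+\sqrt\tau$. For semilinear equations, under a second-order condition and the structural assumption with exponent $\gamma$, this scheme has temporal orders $\frac{1+\gamma}{2+\gamma}$ for the state and $\frac{2\gamma}{2+\gamma}$ for the control. A target that is square integrable in time shows that neither exponent can be raised.

**Keywords:** Optimal Control, Sparse Controls, Parabolic Equations, Lower Bounds, Information-Based Complexity

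**MSC 2020:** 49M25, 65M15, 65Y20

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded interval, a convex polygon or a convex polyhedron, and put $Q=\Omega\times(0,T)$. We ask how accurately one can approximate the solutions of

$$\min_{u\in U_{\rm ad}}\ \frac12\|y_u-y_d\|_{L^2(Q)}^2+\mu\|u\|_{L^1(Q)},\qquad U_{\rm ad}=\{u\in L^\infty(Q):a\le u\le b\}.\tag{P}$$

Here $\mu\ge0$ and $a<b$, with $a<0<b$ if $\mu>0$. The state $y_u$ solves

$$\partial_ty+Ay+f(x,t,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0.$$

Casas and Mateos [2] discretize (P) by linear finite elements of size $h$, implicit Euler steps of length $\tau$, and piecewise constant controls. Under a second-order condition, they bound the state error by $C\sqrt{h+\tau}$. If the optimal adjoint state also satisfies

$$\big|\{(x,t)\in Q:\big||\bar\varphi(x,t)|-\mu\big|\le\varepsilon\}\big|\le\Lambda\varepsilon^\gamma\quad\text{for all }\varepsilon>0,\tag{H$_\gamma$}$$

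they bound the control error by $C(h^\beta+\tau^{\beta/2})^{\gamma^2/s}$, where $\beta\le1\le s$, with logarithms if $d=\gamma=1$. No exponent of $\tau$ in their main theorems exceeds $1/2$. Their experiment shows order one, which they explain for a bounded target and $d=\gamma=1$.

Other upper bounds for unregularized problems are found in [1, 3, 4]. For elliptic equations, Jork [5] replaced the exponent $\gamma^2$ by $\gamma$, and improved it further under an additional hypothesis on a level set of the adjoint state. Von Daniels and Hinze [10, Theorem 28] obtained the state order $h+\tau$ for the heat equation with $\mu=0$. They use variational discretization, a scheme of Crank–Nicolson type, and targets with two time derivatives. We know of no earlier lower bound for (P) that applies to arbitrary methods.

We prove the following. Items 2–5 concern the heat equation with $\mu>0$.

1. Under the hypotheses of [2], the state error is $O(h+\tau^{\frac{1+\gamma}{2+\gamma}})$ and the control error is $O(h^{\frac{2\gamma}{1+\gamma}}+\tau^{\frac{2\gamma}{2+\gamma}})$. The value $\gamma=0$ stands for the absence of a structural assumption (Theorem 3.3).
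2. On a large ball of continuous targets, no deterministic method with $n$ linear measurements of $y_d$ beats the order $n^{-1/(d+2)}$. No such method with $n$ values or moments in time beats $n^{-1/2}$, even if it is exact in space. The scheme of [2] attains both orders (Theorem 4.2, Corollary 4.3).
3. For methods depending continuously on the target, these exponents cannot be improved at a Baire-generic $L^p$ target with nonzero optimal control (Theorem 4.4).
4. Random measurements do improve on $n^{-1/(d+2)}$ (Proposition 4.5).
5. Both exponents of $\tau$ in item 1 are attained, up to logarithms and on all fine dyadic grids, by one explicit target for each $\gamma$ (Theorem 5.1). Even for $\gamma=1$, the hypotheses of [2] thus guarantee the temporal order $2/3$ and no more.

Item 2 is the main result. The optimal states can be approximated to order $n^{-2/(d+2)}$ with $n$ degrees of freedom, so computing them loses exactly half of this order. The reason is that a fast oscillation of the target, invisible to the method, changes the local averages of the discontinuous switching law. This effect is known in control engineering as dither [11]. It moves the state most when the control alternates on the intermediate time scale $\sqrt\tau$.

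Hiding a perturbation in the kernel of the measurements is a classical device of complexity theory [6, 9]. What is new is the separation of the resulting optimal states (Lemma 4.1). We make no claim of sharpness for classes of smooth targets, or for the exponents of $h$ when $\gamma>0$.

## 2 Preliminaries on the Continuous Problem

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(Q)$, and $\|\cdot\|_p$ for the norm of $L^p(Q)$. The symbol $\simeq$ denotes two-sided bounds up to constants. We set $H^{2,1}=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)\cap H_0^1(\Omega))$. The data are as in [2].

**(A1)** $Ay=-\operatorname{div}(\mathcal A(x)\nabla y)$, where $\mathcal A$ is Lipschitz and uniformly elliptic.

**(A2)** $f$ is measurable in $(x,t)$ and $C^2$ in $y$, $f(\cdot,\cdot,0)$ is bounded, and $f_y\ge C_f$. On bounded sets of $y$, and uniformly in $(x,t)$, the functions $f_y$ and $f_{yy}$ are bounded and $f_{yy}$ is uniformly continuous in $y$.

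**(A3)** $y_0\in H_0^1(\Omega)$ is Hölder continuous in $\bar\Omega$.

**(A4)** $y_d\in L^{\hat p}(0,T;L^{\hat q}(\Omega))$ with $\hat p,\hat q\ge2$ and $\frac1{\hat p}+\frac d{2\hat q}<1$.

The adjoint state $\varphi_u$ solves $-\partial_t\varphi+A^*\varphi+f_y(\cdot,\cdot,y_u)\varphi=y_u-y_d$ with zero boundary and terminal values. By [2, Section 2], $y_u$ and $\varphi_u$ are bounded in $H^{2,1}$ and in a Hölder space, uniformly in $u\in U_{\rm ad}$. Moreover, weak-* convergence of controls implies uniform convergence of states. Subtracting two adjoint equations gives

$$\|\varphi_u-\varphi_v\|_{H^{2,1}}\le C\|y_u-y_v\|\qquad(u,v\in U_{\rm ad}).\tag{2.1}$$

The switching law is $\Phi(s)=\operatorname{argmin}_{v\in[a,b]}(sv+\mu|v|)$, and we put $\Phi_0(s)=\min\Phi(s)$. It is monotone:

$$(s-s')(v-v')\le0\quad\text{if }v\in\Phi(s),\ v'\in\Phi(s').\tag{2.2}$$

For $\mu>0$, the set $\Phi(s)$ equals $\{b\}$, $[0,b]$, $\{0\}$, $[a,0]$, $\{a\}$ when $s<-\mu$, $s=-\mu$, $|s|<\mu$, $s=\mu$, $s>\mu$, respectively.

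A local solution $\bar u$, with state $\bar y$ and adjoint state $\bar\varphi$, satisfies $\bar u\in\Phi(\bar\varphi)$ a.e. Hence

$$\mathcal G(u):=(\bar\varphi,u-\bar u)+\mu\|u\|_1-\mu\|\bar u\|_1\ge0\qquad(u\in U_{\rm ad}).$$

We use the following second-order condition.

**(S)** There are $\kappa,\varepsilon_0>0$ such that $\frac12\mathcal G(u)+(\varphi_u-\bar\varphi,u-\bar u)\ge\kappa\|y_u-\bar y\|^2$ whenever $u\in U_{\rm ad}$ and $\|y_u-\bar y\|_\infty<\varepsilon_0$.

By [2, Lemma 2.12] and the mean value theorem, (S) follows from the extended-cone condition [2, (2.7)]. If $f=0$, it holds with $\kappa=1$ and $\varepsilon_0=\infty$.

For $\gamma\in(0,1]$, assumption (H$_\gamma$) implies [2, Lemma 2.11]

$$\|u-\bar u\|_1\le C\,\mathcal G(u)^{\frac\gamma{1+\gamma}}\qquad(u\in U_{\rm ad}).\tag{2.3}$$

For $\gamma=0$, both (H$_\gamma$) and (2.3) hold trivially. Put $\rho=\frac{1+\gamma}{2+\gamma}\in[\frac12,\frac23]$. Since $\|u-\bar u\|^2\le(b-a)\|u-\bar u\|_1$, Young's inequality gives

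$$t\,\|u-\bar u\|\le\epsilon\,\mathcal G(u)+C_\epsilon t^{2\rho}\qquad(u\in U_{\rm ad},\ t\ge0,\ \epsilon>0).\tag{2.4}$$

## 3 Discretization and Upper Error Bounds

### 3.1 The Discrete Problem

We use shape-regular, quasi-uniform triangulations and quasi-uniform time steps $I_j=(t_{j-1},t_j)$ of lengths $\tau_j$, $1\le j\le N_\tau$. We put $\tau=\max\tau_j$ and $\sigma=(h,\tau)$. As in [2], $h$ and $\tau$ are small and $\tau$ is bounded by a multiple of some positive power of $h$. For the heat equation, we will not need this coupling.

Let $Y_h\subset H_0^1(\Omega)$ be the linear finite element space, and let $\mathcal Y_\sigma$ consist of the $Y_h$-valued step functions $z$, with values $z_j$ on $I_j$. The discrete state $y_\sigma(u)$ and adjoint state $\varphi_\sigma(u)$ are the dG(0)cG(1) Galerkin approximations in $\mathcal Y_\sigma$, that is, implicit Euler approximations with data averaged over each step. Let $\Pi_h$ and $P_\tau$ denote averaging over elements and over time steps, and put $\pi_\sigma=P_\tau\Pi_h$.

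Problem (P$_\sigma$) is obtained from (P) by replacing $y_u$ with $y_\sigma(u)$ and $U_{\rm ad}$ with $\pi_\sigma U_{\rm ad}$. For a local solution $\bar u_\sigma$, with discrete states $\bar y_\sigma$ and $\bar\varphi_\sigma$, we have $\bar u_\sigma\in\Phi(\pi_\sigma\bar\varphi_\sigma)$. Equivalently,

$$(\bar\varphi_\sigma,v-\bar u_\sigma)+\mu\|v\|_1-\mu\|\bar u_\sigma\|_1\ge0\qquad(v\in\pi_\sigma U_{\rm ad}).\tag{3.1}$$

From [2, Lemmas 3.1 and 3.3] we have, for $u\in U_{\rm ad}$,

$$\|y_\sigma(u)\|_\infty\le C,\qquad\|y_u-y_\sigma(u)\|\le C(h^2+\tau),\qquad\|u-\pi_\sigma u\|_{H^1(Q)^*}\le C(h+\tau).\tag{3.2}$$

The next estimate is standard, cf. [7]. We recall its proof to cover our coefficients.

**Lemma 3.1.** *Let $V\in L^\infty(Q)$ and $g\in L^2(Q)$. Let $\varphi\in H^{2,1}$ solve $-\partial_t\varphi+A^*\varphi+V\varphi=g$, $\varphi(T)=0$, and let $\varphi_\sigma$ be its Galerkin approximation. For small $\tau$, we have $\|\varphi-\varphi_\sigma\|\le C(h^2+\tau)\|g\|$, uniformly for bounded $\|V\|_\infty$. Consequently,*

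$$\|\varphi_u-\varphi_\sigma(u)\|\le C(h^2+\tau)\qquad(u\in U_{\rm ad}).\tag{3.3}$$

*Proof.* Let $R_h$ be the Ritz projection of $A^*$, and put $\tilde\varphi=P_\tau R_h\varphi$ and $\xi=\tilde\varphi-\varphi_\sigma$. Let $z\in\mathcal Y_\sigma$ solve the discrete forward equation with potential $V$, source $\xi$ and $z_0=0$. Testing with $z_j$ and with $(z_j-z_{j-1})/\tau_j$ gives

$$\|z\|^2+\sum_j\tau_j^{-1}\|z_j-z_{j-1}\|_{L^2(\Omega)}^2\le C\|\xi\|^2.$$

Here the antisymmetric part of $\mathcal A$ acts as a first-order term with bounded coefficients. Galerkin orthogonality yields

$$\|\xi\|^2=\sum_j\big(z_j-z_{j-1},\tilde\varphi_j-\varphi(t_{j-1})\big)_{L^2(\Omega)}+(Vz,\tilde\varphi-\varphi)\le C(h^2+\tau)\|\varphi\|_{H^{2,1}}\|\xi\|.$$

The first claim follows. For (3.3), take $V=f_y(\cdot,\cdot,y_\sigma(u))$ and $g=y_\sigma(u)-y_d$. Then $\|\varphi-\varphi_u\|\le C\|y_\sigma(u)-y_u\|$, and (3.2) applies. □

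### 3.2 State and Control Error Estimates

**Lemma 3.2.** *If $\bar u\in\Phi(\bar\varphi)$ and* (H$_\gamma$) *holds with $\gamma\in[0,1]$, then $\mathcal G(\pi_\sigma\bar u)\le C(h^2+\tau^{2\rho})$.*

*Proof.* Averaging does not increase the $L^1$ norm, so

$$\mathcal G(\pi_\sigma\bar u)\le(\bar\varphi,\Pi_h\bar u-\bar u)+(\bar\varphi,\pi_\sigma\bar u-\Pi_h\bar u).$$

For the first term we use the classical translation method. Fix $t$. Extend $\bar\varphi(t)$ boundedly to a function in $H^2(\mathbb R^d)$ supported in a fixed ball, and extend $\bar u(t)$ by $\Phi_0(\bar\varphi(t))$. By (2.2),

$$k(x,x'):=(\bar\varphi(x)-\bar\varphi(x'))(\bar u(x')-\bar u(x))\ge0.$$

Summing over the elements $K$, we get

$$\begin{aligned}\int_\Omega\bar\varphi(\Pi_h\bar u-\bar u)\,dx&=\sum_K\frac1{2|K|}\iint_{K\times K}k\le Ch^{-d}\int_{|\xi|\le h}\int_{\mathbb R^d}k(x,x+\xi)\,dx\,d\xi\\&=Ch^{-d}\int_{|\xi|\le h}\int_{\mathbb R^d}\bar u(x)\big[\bar\varphi(x+\xi)-2\bar\varphi(x)+\bar\varphi(x-\xi)\big]dx\,d\xi\\&\le Ch^2\|\bar\varphi(t)\|_{H^2(\Omega)}.\end{aligned}$$

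In the second term, $\pi_\sigma\bar u-\Pi_h\bar u=\Pi_h(\pi_\sigma\bar u-\bar u)$ has mean zero on every time step. That term is therefore at most $\tau\|\partial_t\bar\varphi\|\,\|\pi_\sigma\bar u-\bar u\|$, and (2.4) completes the proof. □

**Theorem 3.3.** *Assume* (A1)–(A4). *Let $\bar u$ be a local solution satisfying* (S) *and* (H$_\gamma$) *with $\gamma\in[0,1]$. Let $\bar u_\sigma$ be local solutions of* (P$_\sigma$) *with $\bar u_\sigma\overset{\ast}{\rightharpoonup}\bar u$. Then, for small $\sigma$,*

$$\|\bar y_\sigma-\bar y\|\le C\big(h+\tau^{\frac{1+\gamma}{2+\gamma}}\big),\qquad\|\bar u_\sigma-\bar u\|_1\le C\big(h^{\frac{2\gamma}{1+\gamma}}+\tau^{\frac{2\gamma}{2+\gamma}}\big).$$

*Proof.* Put $u=\bar u_\sigma$ and $v=\pi_\sigma\bar u$. Inequality (3.1) gives $\mathcal G(u)\le\mathcal G(v)+(\bar\varphi-\bar\varphi_\sigma,u-v)$, that is,

$$\mathcal G(u)+(\varphi_u-\bar\varphi,u-\bar u)\le\mathcal G(v)+(\bar\varphi-\varphi_u,\bar u-v)+(\varphi_u-\bar\varphi_\sigma,u-v).$$

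For small $\sigma$, condition (S) applies on the left. Using (2.1), (3.2) and (3.3) on the right, we find

$$\tfrac12\mathcal G(u)+\kappa\|y_u-\bar y\|^2\le\mathcal G(v)+C(h+\tau)\|y_u-\bar y\|+C(h^2+\tau)\big(\|u-\bar u\|+\|v-\bar u\|\big).$$

Since $1\le2\rho\le2$, Young's inequality, (2.4) and Lemma 3.2 give $\mathcal G(u)+\|y_u-\bar y\|^2\le C(h^2+\tau^{2\rho})$. We conclude with (3.2) and (2.3). □

**Remark 1.** The comparison of discrete costs assumed in [2, (4.1)] is not needed. If $A=-\Delta$, $f=0$ and $y_0=0$, then Lemma 3.1 and duality supply the finite element estimates without any coupling of $h$ and $\tau$. The proof then gives $\|\bar y_\sigma-\bar y\|\le C(h+\sqrt\tau)$ for all $\sigma$, uniformly for bounded $\|y_d\|$.

## 4 Lower Error Bounds

**From now on, $A=-\Delta$, $f=0$, $y_0=0$ and $\mu>0$.**

Write $Su=y_u$, $S_\sigma u=y_\sigma(u)$ and $L^*=-\partial_t-\Delta$. We have $S^*L^*\zeta=\zeta$ for $\zeta\in H^{2,1}$ with $\zeta(T)=0$, and

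$$\|\partial_tS^*z\|\le\|z\|,\qquad\|Sv\|_\infty\le\int_0^T\|v(t)\|_{L^\infty(\Omega)}dt,\qquad\|S-S_\sigma\|_{\mathcal L(L^2(Q))}\le C(h^2+\tau).\tag{4.1}$$

Problem (P) is now strictly convex, and its solution is characterized by $\bar u\in\Phi(\bar\varphi)$. In particular, if $\varphi\in H^{2,1}$, $\varphi(T)=0$ and $u\in\Phi(\varphi)$, then

$$u\text{ is optimal for the target }Su-L^*\varphi,\text{ with adjoint state }\varphi.\tag{4.2}$$

Let $Y(y_d)$ and $Y_\sigma(y_d)$ be the continuous and discrete optimal states. By (2.2), both maps are single-valued and nonexpansive in $L^2(Q)$.

### 4.1 Separation of States

Take open cubes $\omega_0\Subset\omega\Subset\Omega$ with $|\omega|\le\frac32|\omega_0|$. A *pattern* is a triple $(s,\ell,M)$ with $s\ge0$, $\ell>0$, $M\in\mathbb N$ and $s+2M\ell\le T$. It defines the intervals

$$B_i=\big(s+2i\ell,\ s+(2i+1)\ell\big),\qquad0\le i<M.$$

Let $B$ be their union and $B'$ the union of their middle thirds. For $t\in B$, put $\delta v(x,t)=v(x,t)-v(x,t+\ell)$.

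In the next lemma, the control $u$ alternates with the pattern, while a perturbation $\eta$ of the adjoint state opposes this on a set $W$. Either the control changes on much of $W$, or the rest $\psi$ of the adjoint state cancels $\eta$. Both alternatives force a change in the state.

**Lemma 4.1.** *Let $u,v\in U_{\rm ad}$, $r\in L^2(Q)$ and $\varepsilon,\lambda>0$. Suppose that measurable functions $\eta,\psi$ and a measurable set $W\subset\omega_0\times B'$ satisfy, almost everywhere:*

(i) *$v\in\Phi(-\mu+\eta+\psi)$ and $\eta\le\mu$ in $\omega\times(s,s+2M\ell)$;*

(ii) *for $(x,t)\in\omega\times B_i$,*
$$|\psi(x,t+\ell)|\le\int_0^T|r(x,t')|\,dt',\qquad|\delta\psi(x,t)|\le\int_{B_i\cup(B_i+\ell)}|r(x,t')|\,dt';$$

(iii) *$\delta\eta\ge\varepsilon$ in $W$, and $|\{t\in B_i:(x,t)\in W\}|\le\lambda$ for all $x$ and $i$;*

(iv) *$\int_{\omega\times B}(b-\delta u)^+\le\frac34b|W|$.*

*Then $E=\|S(u-v)\|+\|r\|$ satisfies*

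$$|W|\le C\Big(\sqrt{M/\ell}\;E+\big(1+\lambda\ell\varepsilon^{-2}\big)E^2\Big),$$

*where $C$ depends only on $a,b,\mu,T,\omega_0,\omega$.*

*Proof.* Define

$$X_1=\{(x,t)\in\omega\times B:\psi(x,t+\ell)\ge\mu\},\qquad X_2=\{(x,t)\in W:|\delta\psi(x,t)|\ge\varepsilon\}.$$

By (ii), (iii) and the inequalities of Chebyshev and Cauchy–Schwarz,

$$|X_1|\le T^2\mu^{-2}\|r\|^2,\qquad|X_2|\le2\lambda\ell\varepsilon^{-2}\|r\|^2.$$

Outside $X_1$, (i) gives $v(x,t+\ell)\ge0$, and hence $\delta v\le b$. In $W\setminus X_2$ we have $\delta(\eta+\psi)>0$, and hence $\delta v\le0$ by (2.2). Since always $\delta v\le b+|a|$,

$$b-\delta v\ge b\,\mathbf 1_{W\setminus X_2}-|a|\,\mathbf 1_{X_1}\quad\text{in }\omega\times B.\tag{4.3}$$

Take $\theta_1\in C_c^\infty(\omega)$ with $0\le\theta_1\le1$ and $\theta_1=1$ in $\omega_0$. Put

$$\theta(x,t)=\theta_1(x)\min\{1,3\ell^{-1}\operatorname{dist}(t,\mathbb R\setminus B)\},\qquad\zeta(x,t)=\theta(x,t)-\theta(x,t-\ell).$$

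Then $0\le\theta\le1$, and $\theta=1$ on $W$. We multiply (4.3) by $\theta$, integrate, and use (iv):

$$\tfrac b4|W|-b|X_2|-|a||X_1|\le\int_{\omega\times B}\theta\,\delta(u-v)=(\zeta,u-v)=(L^*\zeta,S(u-v)).$$

Finally, $|L^*\zeta|\le C/\ell$ and the support of $\zeta$ has measure at most $2M\ell|\omega|$. So $\|L^*\zeta\|\le C\sqrt{M/\ell}$. □

### 4.2 Arbitrary Deterministic Methods

Let the space of targets $\mathcal X$ be $C(\bar Q)$, or $L^p(Q)$ with $2\le p<\infty$ and $p>1+\frac d2$.

**Definition 1.** We consider three kinds of *measurement*, each with a number $D$:

- *scalar* ($D=d+2$): the value at $y_d$ of any linear functional on $\mathcal X$;
- *temporal* ($D=2$): the whole function $x\mapsto\int y_d(x,t)\,dm(t)$;
- *spatial* ($D=d$): the whole function $t\mapsto\int y_d(x,t)\,dm(x)$.

Here $m$ is any finite signed measure, with a density in $L^{p'}$ if $\mathcal X=L^p(Q)$. A *method with $n$ measurements* of one kind takes at most $n$ of them, choosing each deterministically from the earlier results. Its output $\mathcal M(y_d)\in L^2(Q)$ is an arbitrary function of the results.

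The method knows all other data and has unlimited computing power. Schemes of any order, regularization, post-processing and adaptivity based on the measurements are all covered.

We call a target *flat* if its optimal adjoint state is identically $\mu$, or identically $-\mu$, on a nonempty open set. Smooth flat targets exist: apply (4.2) with $u=0$ and a function $\varphi\in C_c^\infty(Q)$ with $|\varphi|\le\mu$ that equals $-\mu$ on a ball.

**Theorem 4.2.** *Let $y_d^*\in\mathcal X$ be flat and let $R>0$. There is $c>0$ such that, for all $n\ge1$, every method $\mathcal M$ with $n$ measurements satisfies*

$$\sup\big\{\|\mathcal M(y_d)-Y(y_d)\|:\ y_d\in\mathcal X,\ \|y_d-y_d^*\|_\infty\le R\big\}\ge c\,n^{-1/D}.$$

*Proof.* It suffices to treat large $n$. Let $u^*$ and $\varphi^*$ be the optimal control and adjoint state for $y_d^*$. By the symmetry $(u,y_d,a,b)\mapsto(-u,-y_d,-b,-a)$, we may assume that $\varphi^*=-\mu$ on a cylinder $\omega\times(s,s')$. We shrink it so that $(b-a)(s'-s)\le R/2$. Consider the pattern $(s,\ell,M)$ with $\ell=(s'-s)/(2M)$ and $M$ large.

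*Step 1: the scales.* The cube $\omega_0$ contains at least $c\ell^{-d}$ disjoint cubes of side $\ell$. The set $B'$ contains at least $c\ell^{-2}$ disjoint intervals of length $\ell^2$. Fix functions in $C_c^\infty((0,1)^d)$ and $C_c^\infty(0,1)$ that take each of the values $\pm1$ on a set of positive measure. Let $\phi_j(x)$ and $\beta_k(t)$ be their copies rescaled to these cubes and intervals, and put $\phi=\sum\phi_j$ and $\beta=\sum\beta_k$.

For scalar, temporal and spatial measurements, respectively, let $\{\eta_i\}_{i=1}^N$ be the family

$$\{\phi_j\beta_k\}_{j,k},\qquad\{\phi\beta_k\}_k,\qquad\{\phi_j\beta\}_j.$$

There are constants $c_0,C>0$, independent of $M$, such that:

- $N\ge c_0\ell^{-D}$, and the $\eta_i$ have disjoint supports in $\omega_0\times B'$;
- $|\eta_i|\le C$ and $|L^*\eta_i|\le C\ell^{-2}$;
- each $\eta_i$ takes each of the values $\pm1$ on a set of measure at least $c_0/N$.

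Choose the least $M$ with $c_0\ell^{-D}\ge4n$. Then $N\ge4n$ and $\ell\simeq n^{-1/D}$.

*Step 2: the first target.* Let $u=b$ in $\omega\times B$, $u=0$ in $\omega\times(B+\ell)$, and $u=u^*$ elsewhere. Since $\Phi(-\mu)=[0,b]$, we have $u\in\Phi(\varphi^*)$. By (4.2), $u$ is optimal for

$$y_d^0=y_d^*+S(u-u^*)\in\mathcal X,$$

with adjoint state $\varphi^*$. By (4.1), $\|y_d^0-y_d^*\|_\infty\le R/2$.

*Step 3: the second target.* Run $\mathcal M$ on $y_d^0$. We want all the measurements it takes to vanish on $L^*\sum\xi_i\eta_i$. A scalar measurement imposes one linear condition on $\xi\in\mathbb R^N$. In the temporal case, $\sum\xi_i\eta_i=\phi(x)g(t)$, so the two conditions $\int g\,dm=\int g'\,dm=0$ suffice. In the spatial case, $\sum\xi_i\eta_i=g(x)\beta(t)$, so $\int g\,dm=\int\Delta g\,dm=0$ suffice.

These conditions define a subspace of codimension at most $2n$. Let $\xi$ be an extreme point of its intersection with $[-1,1]^N$. At most $2n$ coordinates of $\xi$ lie in $(-1,1)$, since otherwise the subspace would contain a nonzero vector supported on them. So at least $N/2$ coordinates equal $\pm1$. Put

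$$\varepsilon=c_1\ell^2,\qquad\eta=\varepsilon\sum_i\xi_i\eta_i,\qquad y_d^1=y_d^0-L^*\eta,$$

where $c_1>0$, independent of $n$, ensures that $|L^*\eta|\le R/2$ and $|\eta|\le\mu$. Then $\|y_d^1-y_d^*\|_\infty\le R$, and $W=\{\eta\ge\varepsilon\}$ has measure at least $c_0/2$. By induction on the measurements, the method runs identically on both targets. Thus $\mathcal M(y_d^1)=\mathcal M(y_d^0)$.

*Step 4: separation.* Let $v$ be optimal for $y_d^1$, and put $z=S(v-u)=Y(y_d^1)-Y(y_d^0)$. The adjoint state of $v$ is

$$S^*(Sv-y_d^1)=\varphi^*+\eta+S^*z.$$

In $\omega\times B$ we have $\delta u=b$ and $\delta\eta=\eta$. So Lemma 4.1 applies with $\psi=S^*z$, $r=\partial_t\psi$ and $\lambda=\ell$. By (4.1), $E\le2\|z\|$. Since $M\le T/\ell$, we obtain

$$\frac{c_0}2\le C\Big(\frac{\|z\|}\ell+\frac{\|z\|^2}{\ell^2}\Big).$$

Hence $\|z\|\ge c\ell$. The error of $\mathcal M$ is at least $\|z\|/2$ at one of the two targets. □

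**Corollary 4.3.** *Let $\mathcal B$ be a ball of $C(\bar Q)$ with a flat target in its interior, for instance any sufficiently large ball centered at zero. Then, without any relation between $h$ and $\tau$,*

$$\sup_{y_d\in\mathcal B}\|Y_\sigma(y_d)-Y(y_d)\|\simeq h+\sqrt\tau.$$

*For each kind of measurement, the infimum over all methods with $n$ measurements satisfies*

$$\inf_{\mathcal M}\sup_{y_d\in\mathcal B}\|\mathcal M(y_d)-Y(y_d)\|\simeq n^{-1/D}.$$

*This order is attained by* (P$_\sigma$) *with $\tau\simeq h^2$.*

*Proof.* The state $Y_\sigma(y_d)$ depends only on the $L^2$ projection of $y_d$ onto $\mathcal Y_\sigma$. So $Y_\sigma$ is a method with $N_\tau\le C/\tau$ temporal measurements. It is also a method with $\dim Y_h\le Ch^{-d}$ spatial measurements, and one with $N_\tau\dim Y_h$ scalar measurements. Now combine Theorem 4.2 with Remark 1. □

### 4.3 Generic Targets

The targets in the proof of Theorem 4.2 depend on $n$. The usual condensation argument removes this dependence, once we know that flat targets are dense.

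**Theorem 4.4.** *Let $\mathcal X=L^p(Q)$ as above, and let $\mathcal O\subset\mathcal X$ be the open set of targets with nonzero optimal control. Let $\mathcal M_k:\mathcal X\to L^2(Q)$ be continuous methods with $n_k$ measurements of one kind, and let $0<\epsilon_k\to0$. Then*

$$\limsup_{k\to\infty}\frac{\|\mathcal M_k(y_d)-Y(y_d)\|}{\epsilon_k\,n_k^{-1/D}}=\infty$$

*for all $y_d$ in a dense $G_\delta$ subset of $\mathcal O$.*

*Proof.* To see that flat targets are dense in $\mathcal O$, it suffices to approximate a smooth $y_d\in\mathcal O$. Since $\bar u\ne0$, the continuous function $t\mapsto\max_x|\bar\varphi(x,t)|$ is at least $\mu$ somewhere in $(0,T)$. It vanishes at $T$. So there is $(x^*,t^*)\in Q$ with

$$|\bar\varphi(x^*,t^*)|=\max_x|\bar\varphi(x,t^*)|=\mu,\qquad\nabla\bar\varphi(x^*,t^*)=0.$$

As $\bar y-y_d$ is Hölder continuous, interior Schauder estimates apply to $\bar\varphi$. They give $|\bar\varphi-\bar\varphi(x^*,t^*)|\le C\varrho^2$ and $|\nabla\bar\varphi|\le C\varrho$ in $Q_\varrho=\{|x-x^*|<\varrho,\ |t-t^*|<\varrho^2\}$.

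Let $\chi_\varrho\in C_c^\infty(Q_\varrho)$ be a parabolically rescaled cutoff, equal to one near $(x^*,t^*)$. Put

$$\varphi^*=\bar\varphi-\chi_\varrho\big(\bar\varphi-\bar\varphi(x^*,t^*)\big).$$

Let $u^*=\Phi_0(\varphi^*)$ in $Q_\varrho$ and $u^*=\bar u$ elsewhere. By (4.2), $y_d^*=Su^*-L^*\varphi^*$ is flat. Both $L^*(\varphi^*-\bar\varphi)$ and $u^*-\bar u$ are bounded uniformly in $\varrho$ and vanish outside $Q_\varrho$. So $y_d^*\to y_d$ in $L^p(Q)$ as $\varrho\to0$.

Now consider the relatively closed sets

$$F_j=\{y_d\in\mathcal O:\|\mathcal M_k(y_d)-Y(y_d)\|\le j\epsilon_kn_k^{-1/D}\text{ for all }k\}.$$

If $F_j$ had an interior point, it would contain an $L^\infty$ ball around a flat target. Theorem 4.2 would then give $c\le j\epsilon_k$ for all $k$, which is impossible. Baire's theorem completes the proof. □

In particular, take $h\simeq\tau=2^{-k}$ and $\epsilon_k=1/k$. For a generic target in $\mathcal O$, the state error of (P$_\sigma$) is then not $O((h+\tau)^q)$ for any $q>1/2$.

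### 4.4 Random Measurements

Theorem 4.2 fails for randomized methods. We show this by the standard stochastic approximation argument for strongly convex problems, see e.g. [8], applied to the dual of (P). Only measurements are counted, not arithmetic operations.

**Proposition 4.5.** *For $n\ge2$, there is a randomized method with $n$ scalar measurements whose root mean square error, uniformly in $y_d\in C(\bar Q)$, is at most $Cn^{-1/2}$ if $d=1$, $C(\log n/n)^{1/2}$ if $d=2$, and $Cn^{-2/5}$ if $d=3$.*

*Proof.* Let $\{e_k\}$ be an orthonormal basis with $SS^*e_k=\varsigma_k^2e_k$ and $\varsigma_k>0$ nonincreasing. The last estimate in (4.1), with $\tau\simeq h^2$, gives $\varsigma_k\le Ck^{-2/(d+2)}$. Let $P$ be the orthogonal projection onto the span of $e_1,\dots,e_n$, and put $V_n=\sum_{k\le n}\varsigma_k^2$.

Draw independent uniform points $\mathbf x_1,\dots,\mathbf x_n\in Q$. Starting from $z_0=0$, define

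$$u_i=\Phi_0(S^*z_{i-1}-S^*y_d),\qquad g_i=|Q|\,u_i(\mathbf x_i)\sum_{k\le n}(S^*e_k)(\mathbf x_i)\,e_k,\qquad iz_i=(i-1)z_{i-1}+g_i.$$

The output $z_n$ uses only the measurements $(S^*y_d)(\mathbf x_i)$. Conditionally on the earlier points, $g_i$ has mean $PSu_i$ and second moment at most $CV_n$. For $w_i=z_i-P\bar y$, monotonicity (2.2) gives

$$(w_{i-1},PS(u_i-\bar u))=(S^*(z_{i-1}-\bar y),u_i-\bar u)+(S^*(\mathrm{Id}-P)S\bar u,u_i-\bar u)\le C\varsigma_{n+1}^2.$$

Since $iw_i=(i-1)w_{i-1}+g_i-P\bar y$, it follows that

$$i^2\,\mathbb E\|w_i\|^2\le(i-1)^2\,\mathbb E\|w_{i-1}\|^2+Ci\varsigma_{n+1}^2+CV_n.$$

We sum over $i$ and use $\|\bar y-P\bar y\|\le C\varsigma_{n+1}$ and $\varsigma_{n+1}^2\le V_n/n$. This gives $\mathbb E\|z_n-\bar y\|^2\le CV_n/n$. Finally, $V_n$ is $O(1)$, $O(\log n)$ and $O(n^{1/5})$ for $d=1,2,3$. □

## 5 An Example with a Bang-Off-Bang Control

We return to (P$_\sigma$) for the heat equation, with $T=1$ and uniform time steps $\tau_k=2^{-k}$.

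**Theorem 5.1.** *Let $\gamma\in[0,1]$ and $p\in[2,\infty]$, with $(\gamma,p)\ne(1,\infty)$. Put $\alpha=\frac p{p+\gamma}$, with $\alpha=1$ if $p=\infty$, and $m=\frac2{1-\alpha\gamma}$. There is a target $y_d\in L^p(0,1;L^\infty(\Omega))$ whose solution satisfies* (H$_\gamma$) *and for which*

$$\|\bar y_\sigma-\bar y\|\ge c\,k^{-3m/2}\,\tau^{\alpha(1+\gamma)/2},\qquad\|\bar u_\sigma-\bar u\|_1\ge c\,k^{-m}\,\tau^{\alpha\gamma}$$

*whenever $\tau=\tau_k$ with $k$ large, $h^2\le\tau$, and $\bar u_\sigma$ solves* (P$_\sigma$).

*Proof. Step 1: one pattern for each grid.* Put $\varepsilon_k=\tau_k^\alpha$, $\varrho_k=k^{-m}$ and $\bar\gamma=\max\{\gamma,\frac12\}$. Let $\lceil\cdot\rceil_k$ denote rounding up to a multiple of $\tau_k$, and define

$$\lambda_k=\lceil\varrho_k\varepsilon_k^{\bar\gamma}\rceil_k,\qquad\ell_k=3\lceil\varrho_k\varepsilon_k^{1-\bar\gamma}\rceil_k,\qquad M_k=\lceil\varepsilon_k^{\gamma-\bar\gamma}\rceil.$$

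Then $\ell_k\ge3\lambda_k$. Since $\alpha\bar\gamma<1$, rounding changes these numbers by bounded factors only. Thus

$$M_k\lambda_k\simeq\varrho_k\varepsilon_k^\gamma,\qquad M_k/\ell_k\simeq\varrho_k^{-1}\varepsilon_k^{\gamma-1},\qquad\lambda_k\ell_k\le C\varepsilon_k,\qquad M_k\ell_k^{1-\alpha\gamma}\le Ck^{-2}.\tag{5.1}$$

For the last bound, note that $M_k=1$ if $\gamma\ge\frac12$. If $\gamma<\frac12$, the power of $\varepsilon_k$ that appears is $\gamma(1-\alpha/2)\ge0$.

Choose $k_0$ with $s_\infty:=\sum_{k\ge k_0}2M_k\ell_k\le\frac12$. For $k\ge k_0$, put $s_k=\sum_{k_0\le j<k}2M_j\ell_j$, which is a multiple of $\tau_k$. The patterns $(s_k,\ell_k,M_k)$ then fill $(0,s_\infty)$.

In the $k$th pattern, choose in the middle third of each $B_i$ an interval $B_i''$ of length $\lambda_k$ made of whole time steps. Let $Z_k$ be the union of the intervals $(t-\tau_k/8,t+\tau_k/8)$, where $t$ runs through the left endpoints of these steps. Then $Z_k\subset B$ and $|Z_k|=M_k\lambda_k/4$.

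*Step 2: the target.* The *tent* over an interval $I$ vanishes at its endpoints, equals $\frac\mu2|I|^\alpha$ at its midpoint, and is affine on both halves. In the $k$th pattern, define:

- $g=\mu-\text{tent}$ on each component of $Z_k$;
- $g=\mu+\text{tent}$ on each component of $B\setminus\overline{Z_k}$;
- $g(t+\ell_k)=2\mu-g(t)$ for $t\in B$.

On $[s_\infty,1]$, let $g$ decrease affinely from $\mu$ to $0$. This defines a continuous function with $0\le g\le\frac32\mu$. By (5.1), the sum over all tents satisfies

$$\sum_I|I|^{1-\alpha\gamma}\le\sum_k\big(4M_k\ell_k^{1-\alpha\gamma}+4M_k\lambda_k\tau_k^{-\alpha\gamma}\big)<\infty.\tag{5.2}$$

On a tent, $|g'|=\mu|I|^{\alpha-1}$. If $p<\infty$, then $\int_I|g'|^p=\mu^p|I|^{1-\alpha\gamma}$. So $g\in W^{1,p}(0,1)$ in all cases. For any $c\in\mathbb R$, we also have

$$|\{t\in I:|g(t)-c|\le\varepsilon\}|\le|I|\min\Big\{1,\frac{4\varepsilon}{\mu|I|^\alpha}\Big\}\le C\varepsilon^\gamma|I|^{1-\alpha\gamma}.$$

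Summing with (5.2) and adding the last affine piece gives

$$|\{t\in(0,1):|g(t)-c|\le\varepsilon\}|\le C\varepsilon^\gamma\quad\text{uniformly in }c.\tag{5.3}$$

Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $\bar\omega$. Put

$$\bar\varphi=-\chi g,\qquad\bar u=\Phi_0(\bar\varphi),\qquad y_d=S\bar u-\chi g'-g\Delta\chi\in L^p(0,1;L^\infty(\Omega)).$$

By (4.2), $\bar u$ is optimal with adjoint state $\bar\varphi$. If $\varepsilon\le\mu/2$ and $|\chi g-\mu|\le\varepsilon$, then $\chi\ge\frac13$ and $|g-\mu/\chi|\le3\varepsilon$. So (5.3) implies (H$_\gamma$).

*Step 3: the control error.* We now work in the $k$th pattern, with $\tau=\tau_k$. Fix $x\in\omega$ and a time step in some $B_i''$. On this step, $\bar u(x,\cdot)$ takes each of the values $0$ and $b$ on a set of length at least $\tau/8$, while $\bar u_\sigma(x,\cdot)$ is constant. Hence

$$\|\bar u_\sigma-\bar u\|_1\ge\tfrac b8|\omega|M_k\lambda_k\ge c\varrho_k\varepsilon_k^\gamma.$$

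*Step 4: the discrete adjoint state.* Put $e=\|\bar y_\sigma-\bar y\|$, and let $g^\tau=g(t_{j-1})$ on $I_j$. The function $\xi=S_\sigma^*G$ is determined by $\xi_{N_\tau+1}=0$ and

$$(\xi_j-\xi_{j+1},z)_{L^2(\Omega)}+\tau(\nabla\xi_j,\nabla z)_{L^2(\Omega)}=\int_{I_j}(G(t),z)_{L^2(\Omega)}\,dt\qquad(z\in Y_h).\tag{5.4}$$

Since $g(1)=0$, substitution shows that $-g^\tau R_h\chi=S_\sigma^*(g'R_h\chi+g^\tau\Delta\chi)$. Therefore $\bar\varphi_\sigma=-g^\tau R_h\chi+\xi$, where $\xi=S_\sigma^*G$ and

$$G=\bar y_\sigma-\bar y+g'(\chi-R_h\chi)+(g-g^\tau)\Delta\chi,\qquad\|G\|\le e+C(h^2+\tau).$$

Testing (5.4) with $(\xi_j-\xi_{j+1})/\tau$ and summing gives $\sum_j\tau^{-1}\|\xi_j-\xi_{j+1}\|_{L^2(\Omega)}^2\le\|G\|^2$.

For small $h$, we have $\Pi_h\chi=1$ in $\omega$. In $\omega\times(0,1)$ we can thus write

$$\pi_\sigma\bar\varphi_\sigma=-\mu+\eta+\psi,\qquad\eta=\mu-g^\tau,\qquad\psi=\Pi_h\big[\xi+g^\tau(\chi-R_h\chi)\big].$$

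Let $r=(\psi_j-\psi_{j+1})/\tau$ on $I_j$, with $\psi_{N_\tau+1}=0$. Then $\|r\|\le\|G\|+Ch^2$. Since the pattern is aligned with the grid, conditions (i) and (ii) of Lemma 4.1 hold for $v=\bar u_\sigma$. By (4.1) and $h^2\le\tau$,

$$E=\|S(\bar u-\bar u_\sigma)\|+\|r\|\le2e+C\tau.$$

*Step 5: the state error.* Take $W=\omega_0\times\bigcup_iB_i''$. On $W$ we have $\delta\eta=\mu(\tau/4)^\alpha\ge\mu\varepsilon_k/4$, so (iii) holds with $\varepsilon=\mu\varepsilon_k/4$ and $\lambda=\lambda_k$. Moreover, $\delta\bar u=-b$ in $\omega\times Z_k$ and $\delta\bar u=b$ a.e. in the rest of $\omega\times B$. Hence

$$\int_{\omega\times B}(b-\delta\bar u)^+=\tfrac b2|\omega|M_k\lambda_k\le\tfrac34b|W|,$$

which is (iv) for $u=\bar u$. Put $X=E\,\varepsilon_k^{-(1+\gamma)/2}$. Lemma 4.1 and (5.1) give

$$\varrho_k\le C\big(\varrho_k^{-1/2}X+X^2\big),$$

so $X\ge c\varrho_k^{3/2}$. That is, $2e+C\tau\ge c\,k^{-3m/2}\tau^{\alpha(1+\gamma)/2}$. Since $\alpha(1+\gamma)/2<1$, the term $C\tau$ can be absorbed for large $k$. □

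**Remark 2.** These targets satisfy (A4) in every dimension. The second-order condition of [2] holds because the second derivative of the tracking term in a direction $v$ is $\|Sv\|^2$. For $p=2$ and $h\simeq\tau=2^{-k}$, Theorems 3.3 and 5.1 together give

$$\lim_{k\to\infty}\frac{\log\|\bar y_\sigma-\bar y\|}{\log\tau}=\frac{1+\gamma}{2+\gamma},\qquad\lim_{k\to\infty}\frac{\log\|\bar u_\sigma-\bar u\|_1}{\log\tau}=\frac{2\gamma}{2+\gamma}.$$

For $\gamma=1$ and any finite $p\ge2$, both orders in the example are at most $\frac p{p+1}$. The almost first-order estimate of [2, Section 5] for a bounded target therefore does not extend to all targets in $L^p(Q)$ for any $p<\infty$.
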